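# Random-Matrix Statistics of Singular Values in Lindbladians with Few Random Jump Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Numerical work suggests that the singular values of chaotic Lindbladians obey random-matrix statistics fixed by symmetry. We prove this for Lindbladians that contain a small number of nonlocal random jump operators. To an arbitrary Lindbladian of norm at most one on an $N$-dimensional Hilbert space, we add $R$ Gaussian or Haar-unitary jump operators of rate $R^{-1/2}$, where $(\log N)^{C}\le R\le N^2$. As $N\to\infty$, the empirical distribution of all singular-value spacing ratios converges in probability to that of the Gaussian orthogonal ensemble. Under transposition symmetry, with unitary jumps added in transposed pairs and an asymptotically symmetric Hermitized density, the limit is instead that of two independent superposed spectra. If the initial Lindbladian comes from a Hamiltonian with a regular density of states, and the mean damping is subtracted, a single weak random jump operator already gives orthogonal statistics. The proof rests on an integration-by-parts formula whose error is controlled by partial traces of the resolvent, down to the scale of the level spacing.

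## I. INTRODUCTION

Random-matrix level statistics are the standard signature of chaos in closed quantum systems [2]. For open systems, the corresponding question was first posed for the complex eigenvalues of the evolution [3] and has grown into the field of dissipative quantum chaos [4].

Kawabata, Xiao, Ohtsuki, and Shindou [1] proposed using singular values instead, and classified their statistics by Hermitization. For a damped Ising chain (class AI), they observed the spacing ratios of the Gaussian orthogonal ensemble (GOE). For a dephased chain (class BDI$^\dagger$), they observed those of two independent GOE spectra. This diagnostic has since been applied and tested in many models [5–7]. For Lindbladians, the evidence has remained numerical.

The natural models for a proof are Lindbladians with random jump operators [8–10]. Rigorous work on the closely related random quantum channels has determined spectral gaps [11,12] and global densities [13], at resolutions far above the level spacing. The obstacle is a shortage of randomness. A Lindbladian has $N^4$ matrix elements, whereas one jump operator supplies only $O(N^2)$ random numbers, which act on both the ket and the bra. Universality theorems for correlated matrices [14] assume a decay of correlations that is absent here. Theorems for polynomials of Wigner matrices [15] use tensor products in which one factor has fixed size.

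Here we prove both predictions of Ref. [1] for Lindbladians with random jumps, in two regimes.

1. The deterministic part is arbitrary, and the number of random jump operators is polynomial in the number of qubits.
2. The deterministic part is Hamiltonian, with a regular density of states, and there is one weak random jump operator (one transposed pair in class BDI$^\dagger$).

We identify the local point processes, prove their independence at separated energies, and deduce the spacing-ratio law of a single sample. In class BDI$^\dagger$, the last step assumes an asymptotically symmetric Hermitized density, which we verify for the main examples. We know of no earlier proof of random-matrix singular-value statistics for a Lindbladian.

Section II defines the models, and Sec. III states the theorems. Section IV applies them to the two regimes, and Sec. V discusses their limits. The proofs occupy Appendices A–F.

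## II. SYMMETRY OF LINDBLADIANS WITH RANDOM JUMPS

### A. Models

Superoperators act on $N\times N$ matrices with the inner product $\operatorname{Tr}X^\dagger Y$, and $\|\cdot\|$ is the operator norm. We study

$$
\mathcal L(X)=\mathcal L_0(X)+\gamma\sum_{a=1}^{R}\Big(L_aXL_a^\dagger-\tfrac12\{L_a^\dagger L_a,X\}\Big),\tag{1}
$$

where $\mathcal L_0$ is a deterministic Lindbladian. The jump operators are built from $d$ independent random matrices, as in Table I.

**TABLE I.** The three ensembles. In the last one we also require $\mathcal L_0^T=\mathcal L_0$ in the basis $|i\rangle\langle j|$.

| Ensemble | Jump operators | $R$ | Class |
|---|---|---|---|
| Gaussian | independent complex Gaussian entries of variance $1/N$ | $d$ | AI |
| Unitary | Haar unitaries $U_a$ | $d$ | AI |
| Paired | Haar unitaries $U_a$ and their transposes $U_a^T$ | $2d$ | BDI$^\dagger$ |

For a deterministic real number $c$, set

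$$
K=\mathcal L+\gamma R-c,\qquad \lambda=\gamma\sqrt R .\tag{2}
$$

The choice $c=\gamma R$ gives $\mathcal L$ itself. The choice $c=(\operatorname{Tr}\mathcal L_0+\gamma R)/N^2$ makes $K$ traceless on average. The number $\lambda$ measures the fluctuation of the random dissipator. All parameters may depend on $N$.

### B. Hermitization

Since $K$ preserves Hermiticity, it is real in an orthonormal basis of Hermitian matrices. Let $S(X)=X^T$. In the paired ensemble $SK^\dagger S=K$, so $KS$ is real symmetric. Following Refs. [1,17], define

$$
\mathsf H(\mathcal Y)=\frac1\lambda\begin{pmatrix}0&\mathcal Y\\ \mathcal Y^\dagger&0\end{pmatrix}\ \ (\text{class AI}),\qquad
\mathsf H(\mathcal Y)=\frac{\mathcal YS}{\lambda}\ \ (\text{class BDI}^\dagger).\tag{3}
$$

These act on a space of dimension $n=2N^2$ or $n=N^2$, whose vectors consist of two matrix blocks or one. The matrix $M=\mathsf H(K)$ is real symmetric. If $\varepsilon_i$ are its eigenvalues, the singular values of $K$ are $\lambda|\varepsilon_i|$, each listed twice in class AI.

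Let $\Phi(X)=\sum_aL_aXL_a^\dagger$, and let $\Pi$ project each block onto traceless matrices. We use

$$
W=\mathsf H(\gamma\Pi\Phi\Pi),\quad A=M-W,\quad A_0=\mathsf H(K-\gamma\Phi),\quad M_0=\mathsf H(\mathcal L_0-c).\tag{4}
$$

The difference $A-A_0$ has rank at most four. For unitary jumps, $A$ is deterministic and $A_0=M_0$.

## III. SINGULAR-VALUE STATISTICS

### A. Assumptions

Write $\langle T\rangle=n^{-1}\operatorname{Tr}T$. The normalized partial traces onto the ket and bra spaces are

$$
\pi_1(|\varphi\rangle\langle\psi|)=\frac Nn\sum_b\varphi_b\psi_b^\dagger,\qquad
\pi_2(|\varphi\rangle\langle\psi|)=\frac Nn\sum_b\varphi_b^T\bar\psi_b,
$$

where $b$ labels the blocks. For $P\ge0$, put $\tau(P)=\max_j\|\pi_j(P)\|$, so that $\tau(1)=1$.

Let $C_*$ be a sufficiently large absolute constant. We assume that there is a number $\ell$ such that

$$
\|\mathcal L_0\|\le1,\quad R\le N^2,\quad N^{-1/C_*}\le\lambda\le1,\quad \log N\le\ell\le N^{1/C_*},\quad \gamma\le\ell^{-C_*},\tag{5}
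$$

$$
\tau\big(\mathbf 1_I(M_0)\big)\le\ell\lambda^2\quad\text{for every interval $I$ of length }\lambda.\tag{6}
$$

Condition (6) bounds the density of states of the deterministic part. It holds automatically if $\ell\ge\lambda^{-2}$.

Let $\nu$ be the expected empirical spectral measure of $A_0$. Let $\mu$ be its free convolution with the semicircle law of variance one. The Stieltjes transform of $\mu$ solves

$$
\zeta(z)=\int\frac{\nu(dx)}{x-z-\zeta(z)}.\tag{7}
$$

By Ref. [18], $\zeta$ extends continuously to the real axis and $|\zeta|\le1$. Moreover, $\mu$ has density $\rho/\pi$, where $\rho=\operatorname{Im}\zeta$ is Hölder continuous uniformly in $\nu$.

### B. Main results

Let $\mathrm{Sine}_1$ denote the bulk point process of the GOE with intensity $1/\pi$.

**Theorem 1 (local statistics).** *Assume (5) and (6) for any ensemble of Table I. There are deterministic sets $\mathcal B\subset\mathbb R$, with $\mu(\mathcal B)\to1$, that have the following property. Fix $k$, and take $E_1,\dots,E_k\in\mathcal B$ with $|E_i-E_j|\ge N^{-1/2}$ for $i\ne j$. In class AI, also require $|E_i+E_j|\ge N^{-1/2}$ for all $i,j$. Then the point processes*

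$$
\sum_i\delta_{n\rho(E_j)(\varepsilon_i-E_j)},\qquad j=1,\dots,k,
$$

*converge jointly in distribution, for the vague topology, to $k$ independent copies of $\mathrm{Sine}_1$.*

In class BDI$^\dagger$, the energies $E$ and $-E$ may be taken together. Their independent processes are superposed in the singular-value spectrum.

Order the singular values of $K$ as $s_1\le\dots\le s_{N^2}$. The spacing ratios [19] are

$$
r_i=\frac{\min(s_{i+1}-s_i,\ s_i-s_{i-1})}{\max(s_{i+1}-s_i,\ s_i-s_{i-1})},
$$

with $r_i=0$ when this is undefined. Let $\mathcal P_1$ be the law of this ratio at a typical point of $\mathrm{Sine}_1$, in the Palm sense. Let $\mathcal P_2$ be the same law for the union of two independent copies. Their means are numerically about $0.531$ and $0.424$ [1].

**Theorem 2 (spacing ratios).** *Assume (5) and (6). In the Gaussian and unitary ensembles, $N^{-2}\sum_i\delta_{r_i}\to\mathcal P_1$ weakly in probability. In the paired ensemble, the limit is $\mathcal P_2$, provided that*

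$$
\int|\rho(E)-\rho(-E)|\,dE\to0.\tag{8}
$$

### C. Mechanism

The covariance of $W$ is that of a Wigner matrix, although its entries are strongly dependent. Integrating by parts twice in the jump operators gives the Gaussian formula plus an exact remainder. The remainder is small when the relevant vectors, read as $N\times N$ matrices, have small operator norm.

Such a bound is not known in advance for the eigenvectors of $M$. We therefore expand the resolvent $G$ in Gaussian vectors of covariance $|G|$. Their operator norms are controlled by $\tau(|G|)$, which we bound self-consistently. Up to powers of $\ell$, the relative error at every scale is then the rate $\gamma$ of a single jump.

The two integrations by parts iterate the Stein–Haff identity [22] and the unitary Schwinger–Dyson equations used for channels in Ref. [11]. We also use matrix concentration [20], characteristics [21], interpolation of resolvent moments [23], and smooth cutoffs [24]. The passage from a local law through weak eigenvector ergodicity to loop equations parallels Ref. [15]. The final identification of the limit is the theorem of Bourgade and Huang [16].

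## IV. DISSIPATIVE QUANTUM CHAOS

### A. Arbitrary Lindbladians

**Corollary 3.** *Let $\|\mathcal L_0\|\le1$, let $c$ be arbitrary, and suppose that*

$$
(\log N)^{2C_*}\le R\le N^2,\qquad (\log N)^{-1/2}\le\gamma\sqrt R\le1 .
$$

*Then (5) and (6) hold. In the paired ensemble, (8) also holds if $\lambda$ is fixed, $c$ is bounded, and $\mathcal L_0(X)=\sum_jB_jXB_j'$ with $\sum_j\|B_j\|\|B_j'\|\le N^{o(1)}$.*

*Proof.* Take $\ell=\log N$. For the last claim, note that the map $X\mapsto BX^TB'$ has trace at most $N\|B\|\|B'\|$ in modulus. Hence every odd moment of $\nu$ is $O(N^{-1+o(1)})$. The functions $\rho$ are equicontinuous and supported in a fixed interval, and each of their limits is even. This gives (8). ∎

After division by their norms, both Ising Lindbladians of Ref. [1] are admissible choices of $\mathcal L_0$. So are integrable and localized Lindbladians. Note that the mean of the added dissipator is depolarization at the total rate $\gamma R$, which is large in this regime. That mean is a constant plus an operator of rank one.

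### B. A single weak jump operator

**Corollary 4.** *Let $\mathcal L_0=-i[H,\cdot\,]$ with $\|H\|\le1/2$, and let $c=0$ and $d=1$. In the paired ensemble, let $H$ be real. Suppose that*

$$
N^{-1/C_*}\le\gamma\le(\log N)^{-C_*},
$$

*and that every interval of length $\lambda^2$ contains at most $\frac12N\lambda^2\log N$ eigenvalues of $H$. Then (5) and (6) hold, and (8) holds in the paired ensemble.*

*Proof.* Take $\ell=\log N$. If $H|i\rangle=h_i|i\rangle$, then $|M_0|$ is diagonal in the basis $|i\rangle\langle j|$, with entries $|h_i-h_j|/\lambda$. Counting the admissible $j$ for each $i$, and conversely, gives (6). For real $H$, the map $S$ anticommutes with $\mathcal L_0$, so $\nu$ is symmetric. ∎

Equally spaced levels satisfy the hypothesis, as do typical independent uniform levels. Thus one weak jump operator gives the same limiting singular-value statistics whether or not the levels of $H$ repel.

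## V. DISCUSSIONS

We have derived the two spacing-ratio laws observed in Ref. [1] for Lindbladians whose randomness is confined to few jump operators. Under our assumptions, the deterministic dynamics affects the local statistics only through the density and the symmetry class.

The random jump operators are nonlocal, so the purely local models of Ref. [1] remain open. A fixed number of jumps with rates of order one is also not covered, because the remainder is then no longer small. We make no claim about the smallest singular value or about complex eigenvalues, and we have not optimized $C_*$.

## APPENDIX A: INTEGRATION BY PARTS

### 1. Conventions

Let $k_0$ be a large absolute constant, and set

$$
C_*=1000k_0,\qquad \Lambda=\ell^{-k_0},\qquad \eta=\frac1{n\lambda\Lambda^4}.
$$

Then $\lambda,\Lambda\ge N^{-1/1000}$ and $\lambda d^{-1/2}\le\sqrt2\gamma\le\Lambda^{25}$.

We write $X\lesssim Y$ for $|X|\le CY$, and $X\preceq Y$ for $|X|\le\ell^CY$, also for positive operators. The exponents $C$ do not depend on $k_0$. We choose $k_0$ so that each factor $\ell^C$ below is at most $\Lambda^{-1/100}$. Schatten norms are written $\|\cdot\|_p$, and $N$ is large.

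We use two inequalities from Ref. [20].

- A centered Gaussian matrix $X$ of size at most $n$ satisfies $\mathbb P(\|X\|\ge t)\le2ne^{-t^2/2\sigma^2}$, where $\sigma^2=\max(\|\mathbb EXX^\dagger\|,\|\mathbb EX^\dagger X\|)$.
- A sum of $d$ independent centered Hermitian matrices of norm at most $b$ satisfies the same bound with $\sigma^2=4db^2$.

All $\|L_a\|$ are at most $3$ except with exponentially small probability. Conditioning on this event preserves $\mathbb EW=0$ by unitary invariance, so $\|W\|\le\ell$ except with probability smaller than any power of $N$. Our integrands are bounded by fixed powers of $N$ and $\max_a\|L_a\|$. We therefore use both bounds freely when estimating expectations.

Let $Q=1-\Pi$, which has rank at most two. Let $J=\operatorname{diag}(1,-1)$ in class AI and $J=0$ in class BDI$^\dagger$. Let $T^t$ be the transpose in a real basis, and let $\mathsf W$ be an independent centered Gaussian matrix with the covariance of $W$.

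For traceless $X,Y,X',Y'$, the variables $\operatorname{Tr}XLYL^\dagger$ and $\operatorname{Tr}X'LY'L^\dagger$ have covariance $vN^{-2}\operatorname{Tr}XX'\operatorname{Tr}YY'$. Here $v=1$ for Gaussian $L$ and $v=N^2/(N^2-1)$ for unitary $L$. Consequently,

$$
\mathbb E\operatorname{Tr}(\mathsf WT)\operatorname{Tr}(\mathsf WT')=\frac vn\operatorname{Tr}\big[\Pi\big(T+T^t-J(T+T^t)J\big)\Pi T'\big],\tag{A1}
$$

$$
\Sigma[T]:=\mathbb E\,\mathsf WT\mathsf W=v\,\Pi\Big(\langle\Pi T\rangle-\langle J\Pi T\rangle J+\frac{T^t-JT^tJ}{n}\Big)\Pi.\tag{A2}
$$

Every resolvent below satisfies $G^t=G$ and $\langle JG\rangle=0$. Hence, in operator norm,

$$
\Sigma[G]=\langle G\rangle(1-Q)+O(\|G\|/n).\tag{A3}
$$

### 2. Weights of multilinear forms

Let $|\varphi|_\infty$ be the largest operator norm of a block of $\varphi$. A matrix-valued multilinear form can be represented as

$$
B(D_1,\dots,D_k)=\sum_\alpha C_\alpha\prod_i\langle\varphi_{\alpha i}|D_i|\psi_{\alpha i}\rangle .
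$$

Its *weight* $[\![B]\!]$ is the infimum of $\sum_\alpha\|C_\alpha\|\prod_i|\varphi_{\alpha i}|_\infty|\psi_{\alpha i}|_\infty$ over all representations. For scalar forms, define $[\![B]\!]'$ in the same way, except that two vectors in each term are measured in the Hilbert norm. By convexity, sums may be replaced by integrals.

For forms in disjoint variables, $[\![B_1B_2]\!]\le[\![B_1]\!][\![B_2]\!]$ and $[\![B_1B_2]\!]'\le[\![B_1]\!]'[\![B_2]\!]$.

**Lemma A1.** *Let $\pi$ be $\pi_1$, $\pi_2$, or $\langle\cdot\rangle$. If $G_0,\dots,G_k$ are normal, $k\le3$, and $\tau(|G_i|)\le g$, then*

$$
[\![\pi(G_0D_1G_1\cdots D_kG_k)]\!]\preceq g(Ng)^k,\tag{A4}
$$

$$
[\![\operatorname{Tr}(TD_1G_1\cdots G_{k-1}D_k)]\!]'\preceq\|T\|_1(Ng)^{k-1}.\tag{A5}
$$

*For every normal $G$,*

$$
\|\pi(GTG)\|\le\|T\|\,\tau(|G|^2),\qquad \|G\pi^\dagger(F)G\|_1\le\|F\|_1\,\tau(|G|^2),\tag{A6}
$$

$$
\big\|\mathbb E\,\pi(G\mathsf WG)\pi(G\mathsf WG)^\dagger\big\|\lesssim\tau(|G|^2)^2/n .\tag{A7}
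$$

*Proof.* Write $G=\mathsf U|G|$, with a unitary $\mathsf U$ commuting with $|G|$. For a standard complex Gaussian vector $\xi$, set $\psi=|G|^{1/2}\xi$ and $\varphi=\mathsf U\psi$. Then $G=\mathbb E|\varphi\rangle\langle\psi|$. Each block of either vector is a Gaussian matrix with $\sigma^2\le2N\tau(|G|)$. Therefore

$$
\mathbb E|\varphi|_\infty|\psi|_\infty\lesssim N\tau(|G|)\log N .
$$

Expand every $G_i$ in this way, independently. Since $\|\pi(|\varphi\rangle\langle\psi|)\|\le|\varphi|_\infty|\psi|_\infty/N$, this gives (A4). Expanding $T$ by its singular-value decomposition gives (A5).

The first bound in (A6) is the Cauchy–Schwarz inequality for completely positive maps. The second is its dual.

For (A7), use $\mathbb E|\operatorname{Tr}\mathsf WT|^2\lesssim\|T\|_2^2/n$. Take $\pi=\pi_1$. For a unit vector $x$ in the ket space, let $B_x=(x^\dagger\otimes1)|G|^2(x\otimes1)$. With $y$ running over an orthonormal basis, the $xx$ entry of the matrix in (A7) is

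$$
\lesssim\frac1n\sum_y\|G\pi^\dagger(yx^\dagger)G\|_2^2=\frac{N^2}{n^3}\operatorname{Tr}\Big(B_x\sum_yB_y\Big).
$$

Both $\operatorname{Tr}B_x$ and $\|\sum_yB_y\|$ are $O(N\tau(|G|^2))$. The case $\pi_2$ is symmetric. For the trace, use $\operatorname{Tr}|G|^4\le(\operatorname{Tr}|G|^2)^2$. ∎

### 3. The remainder

**Lemma A2.** *Let $T(A,W)$ be a smooth operator-valued function whose derivatives have polynomial growth, and put $B(D)=\operatorname{Tr}DT$. Then*

$$
\big|\mathbb E\operatorname{Tr}WT-\mathbb E\operatorname{Tr}(\mathsf W\,\partial_{\mathsf W}T)\big|
\lesssim\frac1{\sqrt d\,N^2}\,\mathbb E\Big[\max_a\|L_a\|^2\,\max[\![\partial^2B]\!]'\Big].\tag{A8}
$$

*Here $\partial_{\mathsf W}$ varies $W$ in the direction $\mathsf W$ at fixed $A$. The last maximum is over the second partial derivatives in $A$ and $W$, viewed as trilinear forms.*

*Proof.* A matrix element $\langle\varphi|W|\psi\rangle$ has the form $d^{-1/2}\sum_{a\le d}q(L_a)$. Here $q$ is a sum of boundedly many terms $\operatorname{Tr}XLYL^\dagger$, where $X,Y$ are traceless parts of blocks of $\varphi^\dagger$ and $\psi$, possibly transposed.

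In the Gaussian ensemble, matrix elements of $A$ have the same form up to a constant, but one of $X,Y$ is a multiple of the identity. For example, the anticommutator gives $X=1$ and $Y=\{\varphi^\dagger,\psi\}$. Taking a transpose, a traceless part, or a scalar part increases the operator norm and the Hilbert–Schmidt norm by a factor of at most two.

Let $x_j=d^{-1/2}\sum_aq_j(L_a)$ be coordinates of these types, with $x_0$ a coordinate of $W$. By linearity, take $q_j=\operatorname{Tr}X_jLY_jL^\dagger$. We claim that

$$
\mathbb E\,x_0F=\sum_j\operatorname{Cov}(x_0,x_j)\,\mathbb E\partial_jF+\frac1{d^{3/2}N^2}\sum_{a,j,k}\mathbb E\big[\mathcal R_{0jk}(L_a)\,\partial_j\partial_kF\big].\tag{A9}
$$

Here $\mathcal R$ is multilinear in the six vectors. It is bounded by $C\|L_a\|^2$ times the Hilbert norms of any two of them and the norms $|\cdot|_\infty$ of the other four. By the definition of $[\![\cdot]\!]'$, this implies (A8), provided that $x_0$ is uncorrelated with the coordinates of $A$.

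*Gaussian jumps.* Write $q_{X,Y}=\operatorname{Tr}XLYL^\dagger$. The identity $\mathbb E\bar L_{ij}F=N^{-1}\mathbb E\,\partial F/\partial L_{ij}$ gives

$$
\mathbb E\,q_{X,Y}(L_a)F=\frac{\operatorname{Tr}X\operatorname{Tr}Y}{N}\,\mathbb EF+\frac1{\sqrt d\,N}\sum_j\mathbb E\,q_{X_jX,\,YY_j}(L_a)\,\partial_jF .
$$

Applying this twice gives (A9) with $\mathcal R_{0jk}=\operatorname{Tr}X_kX_jX_0LY_0Y_jY_kL^\dagger$. Hölder's inequality gives the bound. The covariance $N^{-2}\operatorname{Tr}X_jX_0\operatorname{Tr}Y_0Y_j$ vanishes for coordinates of $A$, because $X_0$ and $Y_0$ are traceless.

*Unitary jumps.* Now $A$ is deterministic, and all $X_j,Y_j$ are traceless. Abbreviate $UY_jU^\dagger$ to $Y_j$. Let $\nabla$ and $\Delta$ be the gradient and Laplacian for the motions $U\mapsto e^{isT_\alpha}U$, where $T_\alpha$ is an orthonormal Hermitian basis. Define

$$
\begin{gathered}
a_1=\operatorname{Tr}X_0X_1Y_1Y_0,\quad a_2=\operatorname{Tr}X_1X_0Y_0Y_1,\quad a_3=\operatorname{Tr}X_0X_1Y_0Y_1,\quad a_4=\operatorname{Tr}X_1X_0Y_1Y_0,\\
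b=\operatorname{Tr}X_0Y_0X_1Y_1+\operatorname{Tr}X_0Y_1X_1Y_0,\qquad
e=\frac{\operatorname{Tr}X_0Y_0\operatorname{Tr}X_1Y_1+\operatorname{Tr}X_0Y_1\operatorname{Tr}X_1Y_0}{N}.
\end{gathered}
$$

Using $\sum_\alpha T_\alpha BT_\alpha=\operatorname{Tr}B$ and $\sum_\alpha T_\alpha\operatorname{Tr}T_\alpha B=B$, we find $\Delta q_0=-2Nq_0$ and $\nabla q_0\cdot\nabla q_1=a_1+a_2-b$. Furthermore,

$$
\Delta a_i=-2Na_i+\text{const},\qquad \Delta b=-4Nb-4Ne,\qquad \Delta e=-4Ne+\frac2N\Big(\sum_ia_i-2b\Big).
$$

Modulo constants, $\Delta/N$ acts on this list as a fixed invertible triangular matrix plus $O(N^{-2})$. Hence

$$
\nabla q_0\cdot\nabla q_1-\mathbb E\,\nabla q_0\cdot\nabla q_1=-N^{-1}\Delta h_{01},
$$

where $h_{01}$ is a combination of $a_i,b,e$ with bounded coefficients that depend only on $N$.

Apply $\mathbb E(\Delta h)F=-\mathbb E\nabla h\cdot\nabla F$ first to $q_0$ and then to $h_{0j}$. This gives (A9) with $\mathcal R_{0jk}=\frac12\nabla h_{0j}\cdot\nabla q_k$. Each term of $\mathcal R$ is either one trace of all six matrices, or $N^{-1}$ times two traces that share the six matrices. Hölder's inequality bounds both kinds as required. ∎

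## APPENDIX B: DENSITY OF SINGULAR VALUES

We repeatedly use the elementary inequality

$$
\frac1{|x-iy|}\lesssim\sum_{j\ge0:\ 2^jy\le Y}\operatorname{Im}\frac1{x-i2^jy}+\frac1Y\qquad(x\in\mathbb R,\ 0<y\le Y).\tag{B1}
$$

**Lemma B1.** *For each real $x$, with probability at least $1-N^{-10}$,*

$$
\tau(|A_0-x-i\lambda|^{-1})+\tau(|A-x-i\lambda|^{-1})\preceq\lambda .
$$

*Moreover, $\operatorname{Var}\langle(A_0-\omega)^{-1}\rangle\lesssim N^{-2}(\operatorname{Im}\omega)^{-4}$.*

*Proof.* Let $y=\ell^5\lambda$ and $P=|M_0-x-iy|^{-1}$. The spectrum of $M_0$ lies in two intervals of length $2/\lambda$. Summing (6) over $O(\lambda^{-2})$ intervals gives $\tau(P)\lesssim\ell^2\lambda$.

We claim that $\|P^{1/2}(A_0-M_0)P^{1/2}\|\le\frac12$ with the stated probability. Only the Gaussian ensemble needs an argument. There, with $\sigma_x$ exchanging the blocks,

$$
A_0-M_0=-\tfrac12\sigma_x\otimes(\Gamma\otimes1+1\otimes\Gamma^T),\qquad \Gamma=d^{-1/2}\sum_a(L_a^\dagger L_a-1).
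$$

Subtract an independent copy of $\Gamma$ and rotate each pair $(L_a,L_a')$ by $45^\circ$. By Jensen's inequality, moments of norms can only increase when $\Gamma$ is replaced by $d^{-1/2}\sum_a(L_a^\dagger L_a'+L_a'^\dagger L_a)$.

Given the $L_a'$, this matrix is Gaussian. Its covariance is at most $2\max_a\|L_a'\|^2$ times that of a Gaussian unitary ensemble with entry variance $1/N$. Each of the two tensor terms, multiplied on both sides by $P^{1/2}$, therefore has

$$
\sigma^2\lesssim\max_a\|L'_a\|^2\,\|P\|\,\tau(P)\lesssim\ell^{-3}\max_a\|L'_a\|^2 .
$$

Its operator norm is thus $O(\ell^{-1})$ in $L^{\log N}$. Markov's inequality proves the claim.

A Neumann series now gives $\operatorname{Im}(A_0-x-iy')^{-1}\le2P$ for all $y'\ge y$. Replacing $A_0$ by $A$ changes the partial traces by $O(1/(Ny'))$. Apply (B1) with $Y=n$, and lower $y$ to $\lambda$ at the cost of a factor $\ell^5$.

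Finally, the squared gradient of $\langle(A_0-\omega)^{-1}\rangle$ in the entries of the $L_a$ is $O(\max_a\|L_a\|^2N^{-1}(\operatorname{Im}\omega)^{-4})$. The Gaussian Poincaré inequality gives the variance bound. ∎

Define $\mathcal B_0=\{E:\rho(E)\ge\lambda/\ell^2\}$. The standard bound on extreme Wishart eigenvalues gives $\|\Gamma\|=O(1)$ with probability tending to one. Hence $\nu$ has mass $1-o(1)$ on two intervals of length $O(1/\lambda)$. The same holds for $\mu$, because the free convolution moves each quantile by at most $2$. Therefore $\mu(\mathcal B_0)\to1$. Also, the Lebesgue measure of $\mathcal B_0$ is at most $\pi\ell^2/\lambda\le N$.

For $0\le t\le1$, set

$$
z_t=z+(1-t)\zeta(z),\qquad \eta_t=\eta+(1-t)\lambda .
$$

**Lemma B2.** *For $z,z'$ in the upper half-plane, $|z_t-z_t'|\ge\frac12|z-z'|$. If $E\in\mathcal B_0$, then $|\zeta(E)|\preceq\lambda$ and $|\zeta(z)-\zeta(E)|\preceq|z-E|$ for $\operatorname{Im}z\ge0$. On the ray $z=E+iy$ with $y\ge\eta$,*

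$$
|\zeta'|\preceq1,\qquad|\zeta''|\preceq1/\lambda,\qquad\eta_t\preceq\operatorname{Im}z_t .\tag{B2}
$$

*Proof.* Put $\omega=z+\zeta(z)$ and $\alpha(x)=(x-\omega)^{-1}$, and define $\omega',\alpha'$ likewise. By (7), $\int|\alpha|^2d\nu=\operatorname{Im}\zeta/\operatorname{Im}\omega\le1$. With $b=\int\alpha\alpha'\,d\nu$, we have $z_t-z_t'=(\omega-\omega')(1-tb)$. Since $|b|\le1$, also $|1-tb|\ge\frac12|1-b|$. This proves the first claim.

Now take $z'=E$, so that $\operatorname{Im}\omega'=\rho(E)$ and $\int|\alpha'|^2d\nu=1$. Lemma B1 gives $\int|\alpha'|\,d\nu\preceq\lambda$, which bounds $\zeta(E)$. By Hölder's inequality,

$$
2\operatorname{Re}(1-b)\ge\int|\alpha-\bar\alpha'|^2d\nu\ge\rho(E)^2\int|\alpha'|^4d\nu\ge\frac{\rho(E)^2}{(\int|\alpha'|\,d\nu)^2}.
$$

Thus $|1-b|^{-1}\preceq1$, which gives the Lipschitz bound.

On the ray, Cauchy's estimate gives $|\zeta'|\preceq1$. The Lipschitz bound also gives $\lambda\preceq y+\operatorname{Im}\zeta=\operatorname{Im}\omega$, and hence $\eta_t\preceq\operatorname{Im}z_t$. Finally, $\zeta''=2(1+\zeta')^3\int\alpha^3d\nu$, and the integral is at most $1/\operatorname{Im}\omega$ in modulus. ∎

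## APPENDIX C: LOCAL LAW

Fix $E\in\mathcal B_0$. For $z$ on the ray of Lemma B2, define

$$
G_t(z)=(A+\sqrt t\,W-z_t)^{-1},\quad Z_t=\langle G_t\rangle-\zeta,\quad u_t=\partial_zz_t,\quad P_t=|G_t(E+i\eta)| .
$$

Lemma B2 gives $\frac12\le|u_t|\preceq1$. It also gives $|G_t(z)|\preceq P_t$, because $|z_t-(E+i\eta)_t|\preceq\operatorname{Im}z_t$.

The identity matrix is not randomized by $W$, so we discard the energies that resonate with it. Let $h_t(E)=\mathbb E\operatorname{Tr}QP_t$. For real $x$, the set of $E$ with $|x-(E+i\eta)_t|\le\delta$ has diameter at most $4\delta$, and is empty for $\delta<\eta$. By the spectral theorem, $\int_{\mathcal B_0}h_t\,dE\lesssim\log N$. Let $\mathcal B_1$ consist of those $E\in\mathcal B_0$ for which

$$
h_1(E)+N^{1/2}\int_{1-N^{-1/2}}^1h_t(E)\,dt\le N^{1/10}.\tag{C1}
$$

Since $\rho\le1$, Markov's inequality gives $\mu(\mathcal B_1)\to1$.

Let $g=\ell^{C_0}\lambda$, with a sufficiently large absolute constant $C_0$. Take a grid of mesh $n^{-10}$ on the part $\eta\le y\le n$ of the ray. At each grid point, consider the four Hermitian scalars or matrices

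$$
X=\frac{\operatorname{Re}(u_tZ_t)}{\Lambda\lambda},\quad\frac{\operatorname{Im}(u_tZ_t)}{\Lambda\lambda},\quad\frac{\pi_1(\operatorname{Im}G_t)}g,\quad\frac{\pi_2(\operatorname{Im}G_t)}g .
$$

Set $p=\lceil100\log N\rceil$ and $\Psi_t=\sum_X\operatorname{Tr}X^{2p}$.

**Proposition C1.** *On the event $\{\Psi_t\le2\}$, throughout the ray,*

$$
|Z_t|\lesssim\Lambda\lambda,\quad\tau(P_t)\preceq\lambda,\quad\tau(|G_t|^2)\preceq\frac\lambda{\eta_t},\quad|Z_t'|\preceq\frac{\Lambda^{1/2}\lambda}{\eta_t}.\tag{C2}
$$

*If $E\in\mathcal B_1$, then $\mathbb P(\Psi_1>1)\lesssim N^{-1/3}$.*

*Proof. Step 1: deterministic bounds.* On this event every $X$ has norm at most $2$. Thus $|Z_t|\lesssim\Lambda\lambda$ and $\tau(\operatorname{Im}G_t)\preceq\lambda$ on the grid. These bounds extend to the ray, by Lipschitz continuity for $y\le n$ and trivially for $y>n$.

Let $z=E+i\eta$ and $y_0=\operatorname{Im}z_t$. The point $(z+i2^jy_0)_t$ has imaginary part at least $2^jy_0$, and its distance from $z_t$ is $\preceq2^jy_0$. Hence (B1) holds with these points, up to a power of $\ell$. This gives $\tau(P_t)\preceq\lambda$. The third bound follows from $|G_t|^2=\operatorname{Im}G_t/\operatorname{Im}z_t$.

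By (B2),

$$
Z_t''=2u_t^2\langle G_t^3\rangle+(1-t)\zeta''\langle G_t^2\rangle-\zeta''\preceq\lambda/\eta_t^2 .
$$

The inequality $\|Z'\|_\infty^2\lesssim\|Z\|_\infty\|Z''\|_\infty$ on a half-line completes (C2).

*Step 2: initial condition.* Lemma B1 gives $\tau(\operatorname{Im}G_0)\le g/2$ on the whole ray with probability $1-N^{-10}$. This fixes $C_0$.

By (7) and the rank bound on $A-A_0$, we have $\mathbb EZ_0\preceq1/(n\lambda)$. Apply the variance bound of Lemma B1 on a net of mesh $N^{-1/100}$ in $y\le N^{1/100}$. Between net points use $|Z_0'|\preceq\lambda^{-2}$, and beyond the net use $|Z_0|\le2/y$. This gives $\sup|Z_0|\lesssim\Lambda^2\lambda$ with probability $1-O(N^{-1})$. With this probability, all $\|X\|\le\frac12$ and $\Psi_0\le N^{-10}$.

*Step 3: evolution.* Let $\theta$ be smooth and nondecreasing, with $\theta(x)=x$ on $[0,1]$ and $\theta$ constant on $[2,\infty)$. View $\Psi_t$ as a function of $t$ and of the matrix $A+\sqrt tW$, and let $\partial$ differentiate in this matrix. Set $\mathcal G=\partial_t+\frac12\mathbb E_{\mathsf W}\partial_{\mathsf W}^2$. Lemma A2 gives

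$$
\frac d{dt}\mathbb E\theta(\Psi_t)=\mathbb E\,\mathcal G\theta(\Psi_t)+O\Big(\frac{\mathbb E[\![\partial^3\theta(\Psi_t)]\!]'}{\sqrt{td}\,N^2}\Big).\tag{C3}
$$

Both integrands vanish unless $\Psi_t\le2$. On that event, separating the eigenvalues of modulus below $\frac12$ gives

$$
\sum_X\operatorname{Tr}|X|^{2p-j}\lesssim\Theta:=\theta(\Psi_t)+N^{-10}\qquad(0\le j\le3).
$$

We estimate three kinds of terms.

*Drift.* By (A3), with $G=G_t$,

$$
\mathcal GG=G\Sigma[G]G-\zeta G^2=Z_tG^2-\langle G\rangle GQG+GTG,\qquad\|T\|\preceq\frac1{n\eta_t}\le\Lambda^4\lambda .
$$

In $\mathcal G(u_tZ_t)$, the first term combines with $\partial_tu_t=-\zeta'$ to give $Z_tZ_t'$. For the second term,

$$
\|\pi(GQG)\|\preceq e_t:=\min\Big\{\frac1{N\eta_t^2},\ \lambda\operatorname{Tr}QP_t\Big\}.
$$

The first bound uses the rank of $Q$. The second is (A6) with $|G|^{1/2}$ in place of $G$. Together with (C2) and (A6), this gives

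$$
\|\mathcal GX\|\preceq\Lambda^{1/2}\lambda/\eta_t+\Lambda^{-1}e_t .
$$

The contribution to $\mathcal G\theta(\Psi_t)$ is at most $O(p\Theta)$ times this bound.

*Products of two first derivatives.* By (A7), applied to $G$ and $G^\dagger$,

$$
\|\mathbb E_{\mathsf W}(\partial_{\mathsf W}X)^2\|\preceq\frac1{\Lambda^2n\eta_t^2}\le\frac{\Lambda^2\lambda}{\eta_t}.
$$

Within one trace, use $|\operatorname{Tr}X^aYX^bY|\le\operatorname{Tr}X^{2p-2}Y^2$, valid for Hermitian $Y$ and $a+b=2p-2$. For two different traces, use Cauchy–Schwarz in $\mathsf W$. These terms are $\preceq\Theta\Lambda^2\lambda/\eta_t$.

*Remainder.* By (A4),

$$
[\![\partial^kX]\!]\preceq\Lambda^{-1}(N\lambda)^k.\tag{C4}
$$

Each term of $\partial^3\theta(\Psi_t)$ has at most three differentiated factors. Select one of them, and expand the others by (C4). The selected factor then appears as $\operatorname{Tr}F\partial^kX$. By Hölder's inequality, $\|F\|_1$ is at most $\operatorname{Tr}|X|^{2p-j}$, for some $j\le3$, times the norms of the expansion coefficients. Since

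$$
\operatorname{Tr}F\,\pi(GD_1G\cdots D_kG)=\operatorname{Tr}\big(G\pi^\dagger(F)G\,D_1G\cdots D_k\big),
$$

(A5) and (A6) give $[\![\operatorname{Tr}F\partial^kX]\!]'\preceq\|F\|_1(N\lambda)^{k-1}/(\Lambda\eta_t)$. Therefore

$$
[\![\partial^3\theta(\Psi_t)]\!]'\preceq\Theta\,\Lambda^{-3}(N\lambda)^2/\eta_t .
$$

*Step 4: conclusion.* Inserting these bounds into (C3) gives

$$
\frac d{dt}\mathbb E\theta(\Psi_t)\preceq\frac{\Lambda^{1/2}\lambda}{\sqrt t\,\eta_t}\,\mathbb E\Theta+\Lambda^{-1}\mathbb Ee_t .
$$

The first coefficient has integral $O(\Lambda^{1/2}\log N)$. Splitting at $t=1-N^{-1/2}$ and using (C1), we get $\int_0^1\mathbb Ee_t\,dt\le N^{-1/2}\lambda^{-2}+N^{-2/5}$. Grönwall's inequality yields $\mathbb E\theta(\Psi_1)\lesssim N^{-1/3}$. ∎

## APPENDIX D: MATRIX ELEMENTS OF THE JUMP TERM

From now on $t=1$ and $E\in\mathcal B_1$. Write

$$
G(z)=(M-z)^{-1},\quad m=\langle G\rangle,\quad P=P_1,\quad\rho=\rho(E),\quad V=W+2\operatorname{Re}\zeta(E).
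$$

Let $\chi\in[0,1]$ be a smooth function of $\Psi_1$, equal to one for $\Psi_1\le1$ and to zero for $\Psi_1\ge2$. Its derivatives vanish outside an event of probability $O(N^{-1/3})$. By (C4) and (A1),

$$
[\![\partial^k\chi]\!]\preceq(N\lambda/\Lambda)^k\quad(k=1,2),\qquad
\mathbb E_{\mathsf W}\langle\mathsf WT\rangle\,\partial_{\mathsf W}\chi\preceq\frac{\lambda\|T\|}{n\Lambda}\le\frac{\lambda\langle|T|\rangle}\Lambda .\tag{D1}
$$

**Lemma D1.** $\mathbb E\chi\langle PVPV\rangle\preceq\Lambda^{1/2}\lambda^3/\eta$.

*Proof.* Let $G_1,G_2$ be resolvents of $M$ at points $E\pm iy$ with $\eta\le y\le N^{-1/2}$, and let $m_j=\langle G_j\rangle$. Then $|G_j|\le P$. On the support of $\chi$, each $m_j$ is within $O(\Lambda\lambda)$ of $\zeta(E)$ or its conjugate, according to the half-plane.

For $O\in\{1,V\}$, set $T=G_1OG_2$ and $\Omega_O=(\langle POPO\rangle\lambda/\eta)^{1/2}$. Factor $T$ through $P^{1/2}OP^{1/2}$ and use Hölder's inequality. On the support of $\chi$, this gives

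$$
\langle|T|\rangle\preceq\Omega_O\preceq\lambda/\eta,\qquad |\langle QT\rangle|\le\frac{2\|P^{1/2}OP^{1/2}\|_2}{n\eta}=2\Lambda^2\Omega_O .
$$

Apply Lemma A2 to $\chi T/n$. The Gaussian terms from the resolvents are $-\langle\Sigma[G_1]T\rangle-\langle T\Sigma[G_2]\rangle$. By (A3), they equal $-(m_1+m_2)\langle T\rangle$ up to an error $\preceq\Lambda^2\lambda\Omega_O$. If $O=V$, there is also the term $\langle\Sigma[G_1]G_2\rangle\preceq\lambda^2$.

In the remainder with $\chi$ undifferentiated, each word contains either the block $T$ and two further resolvents, or just three resolvents. By (A5), it contributes $\preceq\gamma\lambda(\Omega_O+\lambda)$. By (A5) and (D1), all terms with derivatives of $\chi$ contribute $\preceq N^{-1/3}\Lambda^{-2}\lambda^2/\eta$. Hence

$$
\Big|\mathbb E\chi\langle G_1OG_2V\rangle+\mathbb E\chi\,\big(m_1+m_2-2\operatorname{Re}\zeta(E)\big)\langle G_1OG_2\rangle\Big|
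\preceq\Lambda\lambda\,\mathbb E\chi\Omega_O+\frac{\Lambda\lambda^3}\eta .\tag{D2}
$$

For opposite half-planes, the factor in parentheses is $O(\Lambda\lambda)$. For equal half-planes, it is $\pm2i\rho+O(\Lambda\lambda)$. In that case $\langle G_1G_2\rangle$ is a divided difference of $m$ along the ray, so it is $\preceq\Lambda^{1/2}\lambda/\eta$ by (C2) and (B2). Then (D2) with $O=1$ gives $\mathbb E\chi\langle G_1VG_2\rangle\preceq\Lambda^{1/2}\lambda^2/\eta$. In both cases, (D2) with $O=V$ gives

$$
\mathbb E\chi\langle G_1VG_2V\rangle\preceq\Lambda\lambda\,\mathbb E\chi\Omega_V+\Lambda^{1/2}\lambda^3/\eta .
$$

The expression $\langle BVB'V\rangle$ is increasing in $B,B'\ge0$. Bound both copies of $P$ by (B1) with $Y=N^{-1/2}$. The constant term of (B1) contributes $\preceq N$, which is negligible. Writing $q=\mathbb E\chi\langle PVPV\rangle$, we obtain

$$
q\preceq\Lambda\lambda(q\lambda/\eta)^{1/2}+\Lambda^{1/2}\lambda^3/\eta .
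$$

Solving for $q$ proves the lemma. ∎

We can now construct $\mathcal B$. For $|E'-E|\le\eta$, define

$$
\mathcal E(E')=\frac\eta n\sum_i\frac{|V_{ii}|}{|\varepsilon_i-E-i\eta|\,|\varepsilon_i-E'-i/(n\rho)|},
$$

with matrix elements in an eigenbasis of $M$. On the support of $\chi$, its average over $E'$ is

$$
\preceq\frac\eta n\sum_i|V_{ii}|P_{ii}^2\le\eta\,\langle PVPV\rangle^{1/2}\langle P^2\rangle^{1/2}.
$$

By Lemma D1, the average of $\mathbb E\chi\mathcal E(E')$ is $\preceq\Lambda^{1/4}\lambda^2$. Thus

$$
\mathbb E\chi\mathcal E(E')\le\Lambda^{1/8}\lambda^2\tag{D3}
$$

outside a fraction $\preceq\Lambda^{1/8}$ of the window $[E-\eta,E+\eta]$.

Choose a maximal $\eta$-separated set of centers $E$ in $\mathcal B_1$. Let $\mathcal B$ consist of the points of their windows that satisfy (D3). The windows cover $\mathcal B_1$ with bounded overlap. By Lemma B2, $\rho(E')=(1+o(1))\rho(E)$ whenever $|E'-E|\le2\eta$. Therefore $\mu(\mathcal B)\to1$.

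## APPENDIX E: LOOP EQUATIONS AND PROOF OF THEOREM 1

A Nevanlinna function is called *particle-generated* if its representing measure is a locally finite counting measure. We extend it to the lower half-plane by reflection. This class is closed under locally uniform limits, and such convergence implies vague convergence of the measures [16, Lemma 2.1].

**Theorem** (Bourgade–Huang [16, Theorem 1.5], case $\beta=1$). *Let $f$ be a random particle-generated Nevanlinna function whose values have finite moments of all orders. Suppose that*

$$
\mathbb E\Big[\big(f(w)^2+1+f'(w)\big)F+2\sum_j\frac{\partial F}{\partial f(w_j)}\,\partial_{w_j}\frac{f(w)-f(w_j)}{w-w_j}\Big]=0\tag{E1}
$$

*for all nonreal $w,w_j$ and all finite products $F=\prod_jf(w_j)$, including the empty product. Then the representing measure of $f$ is $\mathrm{Sine}_1$.*

### 1. Approximate equations

For $E'\in\mathcal B$ with center $E$, define

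$$
f(w)=\frac{m(E'+w/(n\rho))-\operatorname{Re}\zeta(E)}\rho .
$$

Its representing measure is $\sum_i\delta_{n\rho(\varepsilon_i-E')}$. Since $\rho(E')/\rho(E)\to1$, it suffices to study these measures.

Form such a function for each of the $k$ energies of Theorem 1, and let $\chi$ now be the product of their cutoffs. Let $F$ be a bounded smooth function, with bounded derivatives, of finitely many values of these functions. Complex conjugates count as values at the conjugate points. Constants may depend on $F$ and on the points.

Select one energy, and put $z=E'+w/(n\rho)$ and $z_*=E+i\eta$. Apply Lemma A2 to $\chi FT/n$, where $T=G(z)-G(z_*)$. The left side involves

$$
\langle WT\rangle=\langle VT\rangle-2\operatorname{Re}\zeta(E)\,\big(m(z)-m(z_*)\big).
$$

We divide by $\rho^2$ and examine the terms.

1. We have $|\langle VT\rangle|\lesssim\mathcal E(E')$. By (D3), this term contributes $o(1)$.

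2. Each microscopic resolvent satisfies $|G|\preceq\Lambda^{-4}P$, with the $P$ of its own center. Thus (A4) gives $[\![\partial^jF]\!]\preceq(N\lambda\Lambda^{-8})^j$. By (A5) and (D1), the remainder is $\preceq\gamma\Lambda^{-20}$, which is $o(1)$. The Gaussian term containing $\partial\chi$ is $\preceq N^{-1/3}\Lambda^{-5}$.

3. In (A1) and (A2), we may replace $\Pi$ and $v$ by $1$. The error is $\preceq\Lambda^{-8}(1+\operatorname{Tr}QP)/(n\lambda)$, whose expectation is $o(1)$ by (C1).

4. Terms containing $J$ are treated with $JG(z)J=-G(-z)$. They, and the terms that couple two different energies, contain two resolvents whose arguments are separated by at least $N^{-1/2}/2$. The resolvent identity bounds them by $\preceq\Lambda^{-4}N^{1/2}/(n\lambda)$.

5. Differentiating $T$ then gives $-m(z)^2-\langle G(z)^2\rangle/n+m(z_*)^2$, up to an error $\preceq\Lambda^4\lambda^2$ before division. Here $m(z_*)=\zeta(E)+O(\Lambda\lambda)$. Moving these terms to the left side produces $f(w)^2+1+f'(w)+o(1)$.

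6. For an argument $f(w_j)$ at the selected energy, with spectral parameter $z_j$, we have $\partial_{\mathsf W}f(w_j)=-\langle\mathsf WG(z_j)^2\rangle/\rho$. Its contraction with $\langle\mathsf WG(z)\rangle$, moved to the left side, is
$$
\frac{2\langle G(z)G(z_j)^2\rangle}{n^2\rho^3}=2\,\partial_{w_j}\frac{f(w)-f(w_j)}{w-w_j}.
$$
For an argument at any energy, the contraction with $\langle\mathsf WG(z_*)\rangle$ is $\preceq\Lambda^4|f(w_j)|$, because $\|G(z_*)\|\le1/\eta$.

Therefore (E1) holds with $\chi$ inserted and with the sum restricted to the selected energy. The error is $o(1)\big(1+\sum_j\mathbb E\chi|f(w_j)|\big)$, where this last sum runs over all arguments of $F$.

### 2. Passage to the limit

The Nevanlinna representation gives

$$
|f'(w)|\le\frac{|f(w)|}{|\operatorname{Im}w|},\qquad
\Big|\partial_{w_j}\frac{f(w)-f(w_j)}{w-w_j}\Big|\le\frac{|f(w_j)|}{|\operatorname{Im}w\operatorname{Im}w_j|}.\tag{E2}
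$$

Take $F_0=\bar f^2/(1+|f|^2)$, with $f=f(w)$. Since $f^2F_0\ge|f|^2-1$, the approximate equation gives $\mathbb E\chi|f|^2\lesssim1+\mathbb E\chi|f|$. Hence $\mathbb E\chi|f|^2\lesssim1$.

We have $\chi=1$ with probability tending to one, and Nevanlinna functions bounded at one point form a normal family. The $k$ functions are therefore jointly tight. Every subsequential limit has finite second moments. By (E2), it satisfies (E1) for smooth compactly supported $F$ that include $f(w)$ among their arguments.

Fix a nonnegative smooth compactly supported function of finitely many values at the *other* energies, with mean one. Use it as a density to tilt the limiting law. No derivative in (E1) acts on this density, so (E1) holds under the tilted law. By dominated convergence, it extends to bounded $F$ with bounded first derivatives.

To obtain higher moments, let $h=1+|f|^2/(1+|f|^2/B)$ and $F=F_0h^j$. The gradient of $F$ is $O_j(h^j)$, uniformly in $B$. Hence

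$$
\mathbb E|f|^2h^j\lesssim_j\mathbb E(1+|f|)h^j ,
$$

which implies $\mathbb Eh^{j+1}\lesssim_j\mathbb Eh^j$. Letting $B\to\infty$ shows that all moments are finite. Then (E1) extends to polynomials.

By the theorem of Bourgade and Huang, the process at the selected energy is $\mathrm{Sine}_1$ under every such tilt. It is therefore a $\mathrm{Sine}_1$ process independent of all the others. This holds for each energy and each subsequential limit, which proves Theorem 1. ∎

## APPENDIX F: SPACING RATIOS AND PROOF OF THEOREM 2

For $E>0$, let

$$
\xi_E=\sum_i\delta_{n\rho(E)(s_i/\lambda-E)} .
$$

In class AI, let $\mathcal B_+=\mathcal B\cap[N^{-1/2},\infty)$. In class BDI$^\dagger$, require in addition that $-E\in\mathcal B$ and $|\rho(-E)/\rho(E)-1|\le\delta_N$, where $\delta_N\to0$ sufficiently slowly. Then $2\mu(\mathcal B_+)\to1$, by the symmetry of $\mu$ in class AI and by (8) in class BDI$^\dagger$.

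Theorem 1 holds along every sequence of admissible energies. Hence $\xi_E$ converges, uniformly on $\mathcal B_+$, to a process $\xi$. In class AI, $\xi$ is $\mathrm{Sine}_1$. In class BDI$^\dagger$, it is the union of two independent copies, since $\mathrm{Sine}_1$ is invariant under reflection. In both cases $\xi$ is simple and stationary, with intensity $2N^2/(\pi n)$. The limits at energies separated by $N^{-1/2}$ are independent.

Let $\phi:[0,1]\to[0,1]$ be continuous. Choose a continuous, compactly supported $h\ge0$ with $\int h=\pi n/(2N^2)$, which does not depend on $N$. Define

$$
\mathcal F_B(\xi)=\min\Big\{B,\ \sum_{x\in\xi}h(x)\,\phi(r_x)\,b_B(x)\Big\}.
$$

Here $r_x$ is the spacing ratio at $x$. The factor $b_B(x)\in[0,1]$ is a continuous function of the two gaps adjacent to $x$. It vanishes unless both gaps lie in $[1/B,B]$, and it increases to one as $B\to\infty$.

The functional $\mathcal F_B$ is bounded and is continuous at simple configurations. Pairs of energies closer than $N^{-1/2}$ have $\mu\otimes\mu$ measure $o(1)$. Computing the first two moments therefore gives

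$$
2\int_{\mathcal B_+}\mathcal F_B(\xi_E)\,\mu(dE)\longrightarrow\mathbb E\mathcal F_B(\xi)\quad\text{in probability.}\tag{F1}
$$

For each $i$, the energies that contribute to the term of $s_i$ lie within $o(\eta)$ of $s_i/\lambda$. There $\rho$ is constant up to a factor $1+o(1)$. Consequently,

$$
2\int_{\mathcal B_+}h\big(n\rho(E)(s_i/\lambda-E)\big)\,\mu(dE)\le\frac{1+o(1)}{N^2}.
$$

The left side of (F1) is thus at most $(1+o(1))N^{-2}\sum_i\phi(r_i)$. As $B\to\infty$, the right side increases to $\int\phi\,d\mathcal P$, where $\mathcal P$ is $\mathcal P_1$ or $\mathcal P_2$. This gives

$$
N^{-2}\sum_i\phi(r_i)\ge\int\phi\,d\mathcal P-o(1)
$$

in probability. The same argument for $1-\phi$ gives the matching upper bound. ∎
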